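\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\DKL}{D_{\mathrm{KL}}}

\title{\bf Minimax Off-Policy Evaluation over Long Horizons Using a Divergence Budget and Soft Context-Based Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study off-policy evaluation (OPE) when a return follows a sequence of $H$ contextual decisions and an imperfect model of the effect of each action is available. Importance weighting removes the bias of the model at a variance exponential in $H$, so an estimator must decide how far to trust the model at each step. We determine the minimax error of this problem, including its leading constant, for arbitrary target policies and dynamics. A sample of $n$ episodes is worth a budget of $\log n$ nats. Up to explicit corrections, the minimax error is the least distance from the target that an intermediate policy can reach when its context-wise Kullback--Leibler (KL) divergences from the logging policy must sum to at most this budget. When nothing is known about the dynamics, an optimal rule is explicit. It uses the full importance weight wherever the KL divergence between the two policies is below a threshold close to $(\log n)/H$, and moves toward the target by that many nats elsewhere. This is a soft form of the context-based switch of Dasgupta et al. With a self-correcting threshold, its error is within $O(\log H)$ of the minimax error, whose scale is $H$, at almost every exponential sample size. Hard switching can require exponentially more data.
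\end{abstract}

\section{Introduction}

A recommendation session, a course of treatment and a dialogue each consist of many decisions, made after observing a context and followed by one overall outcome. Before a new decision rule is deployed in such a system, one would like to know the outcome that it would produce on average. Off-policy evaluation (OPE) estimates this value for a target policy from episodes that were recorded under a different logging policy.

Three kinds of estimator are standard. $(i)$ The \emph{Direct Method (DM)} lets a model account for the change of policy, and inherits the errors of that model. $(ii)$ \emph{Inverse Propensity Scoring (IPS)} reweights the data and has no bias. $(iii)$ \emph{Doubly Robust (DR)} estimators add the model to IPS as a control variate \citep{dudik,jiang}. Over $H$ decisions the errors of DM add up while the importance weights multiply. For most sample sizes neither extreme is satisfactory, and the question is how to divide the work between the model and the weights.

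For a single decision much is known. \citet{wang} hand the large weights over to the model, and \citet{su} shrink them. \citet{ma} proved that switching is minimax up to constants in multi-armed bandits, and \citet{mou} obtained instance-wise optimality for kernel reward classes. \citet{dasgupta} proposed to switch on a different statistic, the Kullback--Leibler (KL) divergence between the two policies at the observed context. They supported this choice by experiments and an upper bound on the error, without an optimality result. They also asked how the threshold should be tuned, and pointed to reinforcement learning as a further application.

For many decisions, \citet{jiang} and \citet{kallus} give variance lower bounds, but these apply to unbiased or regular estimators. Better guarantees are available under further structure, such as coverage of state distributions \citep{liu}, mixing \citep{hu}, or linear realizability \citep{safe}; see \citet{jajoo} for a recent exponential lower bound. Without such structure, practical methods accept some bias. They stop reweighting after a number of steps \citep{thomas}, drop the weights at selected states \citep{shen}, or soften each factor of the weight, which amounts to evaluating a policy between the two given ones \citep{espeholt,rowland}. Closest to our work is the theorem of \citet{chatterjee} that, when the log weight concentrates, importance sampling starts to work once $\log n$ exceeds the KL divergence. It concerns importance sampling itself, and leaves open what a model makes possible with fewer samples. We know of no earlier determination of the minimax error in that range.

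In this work we determine it, assuming that the model predicts the \emph{differences} between actions to a given accuracy.

First, we show that it suffices to reweight the data to an \emph{intermediate policy} and let the model cover the remaining distance to the target. This family is minimax within a factor of three for all dynamics and sample sizes (Theorem~\ref{thm:three}).

Second, we prove our main result, a \emph{budget law}. Up to explicit corrections, the minimax error equals the least remaining distance among intermediate policies whose context-wise KL divergences from the logging policy sum to at most $\log n$ (Theorem~\ref{thm:budget}). The lower bound holds with known dynamics. A data-driven choice attains it over any family of unknown dynamics with metric entropy $n^{o(1)}$.

Third, we show that when the dynamics are completely unrestricted, the statistic of \citet{dasgupta} gives a minimax rule, with threshold $(1+o(1))(\log n)/H$ (Theorem~\ref{thm:switch}). One amendment is necessary: above the threshold the weights must be softened rather than discarded (Proposition~\ref{prop:hard}).

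Several tools come from earlier work. We use the performance difference identity of \citet{kakade} and the duality between linear estimators and two-point bounds \citep{donoho}. The trade-off between transport cost and relative entropy comes from concentration of measure \citep{marton,bobkov,dupuis}, and its clipped solution for total variation goes back to the least favorable distributions of \citet{huber}. The self-correcting threshold follows a device of \citet{jasin} from revenue management.

\section{Preliminaries}

Contexts and actions lie in finite sets $\X$ and $\A$. The set $\X$ may be arbitrarily large, so a context may record the entire past. At step $t=1,\dots,H$ a context $x_t$ appears and an action $a_t$ is taken. Write $h_t=(x_1,a_1,\dots,x_t)$ for the history and $z=(h_H,a_H)$ for the trajectory. The \emph{dynamics} $p$ give the law of each $x_t$ conditionally on $(h_{t-1},a_{t-1})$. At the end we observe a return $r$, whose law may depend on all of $z$. The case $H=1$ is the contextual bandit.

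A policy $g$ assigns a distribution $g(\cdot|h_t)$ on $\A$ to every history, and $\P_g,\E_g$ refer to an episode run with it. The logging policy $\mu>0$ and the target policy $\pi$ are known and depend on the current context. We abbreviate $\mu(\cdot|x)$ and $\pi(\cdot|x)$ by $\mu_x$ and $\pi_x$, and put $w(x,a)=\pi_x(a)/\mu_x(a)$. From $n$ independent episodes $(z_i,r_i)$ logged under $\mu$, we wish to estimate $V^\pi=\E_\pi[r]$. The weight of a policy $g$ is
\[
G_g(z)=\prod_{t=1}^H\frac{g(a_t|h_t)}{\mu(a_t|x_t)},\qquad\text{so that}\qquad \E_\mu[G_gF]=\E_g[F]
\]
for every function $F$ of the episode.

We are also given a model $\widehat q(x,a)$ of the effect of action $a$ in context $x$. It is fixed independently of the data and may be zero. Define the adjusted return
\[
y=r-\sum_{t=1}^H\Big(\widehat q(x_t,a_t)-\sum_{a}\pi(a|x_t)\widehat q(x_t,a)\Big),
\]
which satisfies $\E_\pi[y]=V^\pi$.

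\emph{Direct Method:} The average $\frac1n\sum_i y_i$ corrects the logged returns by the model alone.

\emph{Doubly Robust Estimator:} The average $\frac1n\sum_iG_\pi(z_i)y_i$ is unbiased whatever the model. For $\widehat q=0$ it is the IPS estimator.

The accuracy of the model at context $x$ is described by a metric $\rho_x\le\epsilon$ on $\A$: the model gets the difference between $a$ and $a'$ right to within $\rho_x(a,a')$. Let $\Lip_x$ be the set of vectors $\phi\in\mathbb R^{\A}$ with $|\phi(a)-\phi(a')|\le\rho_x(a,a')$ for all $a,a'$. For $v\in\mathbb R^\A$ with zero sum, put $\|v\|_x=\max_{\phi\in\Lip_x}\langle v,\phi\rangle$. For a distribution $g$ on $\A$, define
\[
T_x(g)=\|\pi_x-g\|_x,\qquad K_x(g)=\sum_a g(a)\log\frac{g(a)}{\mu_x(a)} .
\]
By Kantorovich duality, $T_x(g)$ is the cost of transporting $g$ to $\pi_x$. In the basic case $\rho_x(a,a')=\epsilon\mathbf 1\{a\ne a'\}$, it is $\epsilon$ times the total variation distance. The switching statistic of \citet{dasgupta} is $\DKL(x)=K_x(\pi_x)$. Finally, $B$ denotes the scale of $y$, and $\ell\ge1$ is a number such that $\mu\ge e^{-\ell}$.

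\section{Our Approach}

\subsection{Doubly Robust Method with an Intermediate Policy}

For a policy $g$ and a truncation level $\lambda\in[0,\infty]$, consider
\begin{equation}\label{eq:est}
\widehat V_{g,\lambda}=\frac1n\sum_{i=1}^n\big(G_g(z_i)\wedge\lambda\big)\,y_i .
\end{equation}
With $\lambda=\infty$, the choice $g=\mu$ is DM and the choice $g=\pi$ is DR. Along a trajectory, we call
\[
c_g(z)=\sum_{t=1}^HT_{x_t}\big(g(\cdot|h_t)\big)\qquad\text{and}\qquad \Lambda_g(z)=\sum_{t=1}^HK_{x_t}\big(g(\cdot|h_t)\big)
\]
the \emph{cost} and the \emph{spending} of $g$. The expected cost $C_p(g)=\E_g[c_g]$ will control the bias, and the spending will control the size of the weights. The least expected cost on a budget $L\ge0$ is
\begin{equation}\label{eq:cstar}
C_p^*(L)=\min\big\{C_p(g):\ \Lambda_g(z)\le L\text{ for all }z\in(\X\times\A)^H\big\}.
\end{equation}

\subsection{Soft Context-Based Switching}

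The simplest way to respect a budget is to allow each step the same amount $\tau>0$:
\begin{equation}\label{eq:soft}
g_\tau(\cdot|x)\in\argmin\{T_x(g):K_x(g)\le\tau\},\qquad d(\tau)=\max_xT_x\big(g_\tau(\cdot|x)\big).
\end{equation}
This rule uses the full importance weight exactly when $\DKL(x)\le\tau$. At the other contexts a hard switch would fall back on the model by taking $g=\mu$. The soft switch moves toward $\pi$ as far as $\tau$ nats permit.

If the contexts are drawn independently from a distribution $\nu$, the allowance can be shared between contexts. We then replace \eqref{eq:soft} by
\begin{equation}\label{eq:avg}
d(\tau)=\min_g\big\{\E_{x\sim\nu}T_x(g(\cdot|x)):\ \E_{x\sim\nu}K_x(g(\cdot|x))\le\tau\big\},
\end{equation}
and let $g_\tau$ be a minimizer. In both versions we set $g_\tau=\mu$ for $\tau\le0$, with the corresponding value of $d$.

In the basic case $\rho_x=\epsilon\mathbf 1\{a\ne a'\}$, if $\tau>0$ and $\pi$ itself is not affordable, the solution clips the weights on both sides:
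\begin{equation}\label{eq:clip}
\frac{g_\tau(a|x)}{\mu(a|x)}=\min\big\{\max\{w(x,a),\,b_x\},\ b_xe^{\beta\epsilon}\big\}.
\end{equation}
Here $b_x$ makes $g_\tau(\cdot|x)$ sum to one and $\beta$ exhausts the allowance. The value of $\beta$ depends on $x$ in \eqref{eq:soft} and is common to all contexts in \eqref{eq:avg}. We verify this in Appendix~\ref{app:switch}.

\subsection{Choosing the Threshold Parameter}

Fix a tolerance $\eta\in(0,1)$, and put
\[
u=\log\frac1\eta,\qquad L_-(n)=\Big(\sqrt{\log n}-2\sqrt{\ell u}\Big)_+^2,\qquad L_+(n)=\Big(\sqrt{\log n}+4\sqrt{\ell u}\Big)^2 .
\]
We give three ways to choose the intermediate policy. None of them looks at the returns.

\emph{Fixed threshold:} Use $g_\tau$ with $\tau=L_-(n)/H$ and $\lambda=n\eta^2$.

\emph{Running threshold:} Use $g_{\tau_t}$ at step $t$ and $\lambda=\infty$, where within each episode
\begin{equation}\label{eq:run}
\tau_1=\frac{\log n-\ell-2\log H}{H},\qquad \tau_{t+1}=\tau_t-\frac{X_t-k_t}{H-t},\qquad X_t=\log\frac{g_{\tau_t}(a_t|x_t)}{\mu(a_t|x_t)} .
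\end{equation}
The planned spending $k_t$ is $K_{x_t}(g_{\tau_t}(\cdot|x_t))$ for \eqref{eq:soft}, and $\E_{x\sim\nu}K_x(g_{\tau_t}(\cdot|x))$ for \eqref{eq:avg}. Any unplanned growth of the weight is thus repaid evenly over the remaining steps.

\emph{Selection from a library:} Given a finite set of policies and a level $\lambda$, use $\widehat V_{\widehat g,\lambda}$, where $\widehat g$ minimizes the estimated bias bound
\begin{equation}\label{eq:select}
\widehat\Gamma_g=2B-\frac1n\sum_{i=1}^n\big(G_g(z_i)\wedge\lambda\big)\big(2B-c_g(z_i)\big).
\end{equation}

\section{Analysis}

\subsection{Main Results}

Let $Q^\pi_t(h_t,a)$ be the expected return when $a$ is taken at $h_t$ and $\pi$ is followed afterwards.

\begin{assumption}\label{as:model}
At every history of positive probability under $\mu$, we have $Q_t^\pi(h_t,\cdot)-\widehat q(x_t,\cdot)\in\Lip_{x_t}$.
\end{assumption}

Only differences between actions are constrained, so the model need not know the value of any context. With $\widehat q=0$, the assumption says that no single action changes the outcome by much. This is a two-sided form of the recoverability condition used in imitation learning \citep{ross}.

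\begin{assumption}\label{as:bound}
We have $|\E[y|z]|\le B$ and $|y|\le2B$, where $B\ge H\epsilon$.
\end{assumption}

When $\epsilon$, the model and the per-step rewards are bounded, one can take $B=O(H)$. For a family $\mathcal P$ of dynamics, the minimax error is
\[
\Risk_n(\mathcal P)=\inf_{\widehat V}\ \sup\ \big(\E(\widehat V-V^\pi)^2\big)^{1/2}.
\]
The infimum is over all estimators. The supremum is over $p\in\mathcal P$ and all laws of the return that satisfy the two assumptions. We write $\Risk_n(p)$ when $\mathcal P=\{p\}$, in which case the estimator knows the dynamics. Throughout, \emph{error} means root mean squared error.

Our first theorem shows that the family \eqref{eq:est} is rich enough. For real $m\ge1$, let
\[
\Omega_m(p)=\min_{g,\lambda}\Big\{C_p(g)+B\,\E_\mu(G_g-\lambda)_++\frac{2B}{\sqrt m}\big(\E_\mu(G_g\wedge\lambda)^2\big)^{1/2}\Big\}.
\]

\begin{theorem}[Intermediate policies suffice]\label{thm:three}
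For all dynamics $p$, all $n\ge1$ and all $m\ge n$,
\[
\Big(1-\frac{2n}{3m}\Big)\Omega_m(p)\ \le\ \Risk_n(p)\ \le\ \Omega_n(p),
\]
and the upper bound is attained by an estimator \eqref{eq:est}. In particular, that estimator is minimax within a factor of three.
\end{theorem}

Duality produces a nearly optimal linear estimator, whose weights may be negative and may depend on the trajectory in any way. The proof shows that these weights form a martingale that moves only when an action is taken. It then removes their negative part step by step, which leaves the weight of a policy.

We now state the main result. Call a finite set of dynamics an \emph{$\eta$-net} of $\mathcal P$ if for each $p\in\mathcal P$ it contains a $p'$ such that, under every policy, the two laws of $z$ are within $\eta$ in total variation.

\begin{theorem}[Budget law]\label{thm:budget}
$(i)$ For all dynamics $p$ and all $n\ge\eta^{-2}$,
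\[
C_p^*\big(L_+(n)\big)-2B\eta\ \le\ \Risk_n(p)\ \le\ C_p^*\big(L_-(n)\big)+3B\eta .
\]
$(ii)$ Suppose that $\mathcal P$ has an $\eta$-net of size $N$. Let $J=\log(4N)$ and $n\ge J\eta^{-2}$. There is a library for which the selection rule \eqref{eq:select}, with $\lambda=n\eta^2/J$, has error at most
\[
C_p^*\big(L_-(n/J)\big)+46B\eta\qquad\text{simultaneously for all }p\in\mathcal P .
\]
\end{theorem}

To read the theorem, take $B=O(H)$ and $\eta=1/H$. The additive terms are then bounded, while $C_p^*$ can be of order $H$. Both budgets are $(1+o(1))\log n$ as soon as $\log n\gg\ell\log H$. Not knowing the dynamics costs only about $\log\log N$ further nats.

\begin{remark}
A single step can spend at most $\ell$ nats, so for $H=1$ the budget does not bind when $\log n\gg\ell$. Context-wise KL divergences become the right measure when many steps contribute to the weight, because their sum is the predictable part of its logarithm.
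\end{remark}

Next we solve the problem explicitly in two settings. In setting (a), $\mathcal P$ consists of \emph{all} dynamics, and $g_\tau,d$ are given by \eqref{eq:soft}. In setting (b), $\mathcal P$ consists of the one dynamics that draws each context from $\nu$ independently of the past, and $g_\tau,d$ are given by \eqref{eq:avg}. In the \emph{long-horizon limit at rate $R>0$}, we let $H\to\infty$ with $n=\lceil e^{RH}\rceil$ and $B=O(H)$, and keep $\X,\A,\mu,\pi,\rho$ and $\nu$ fixed.

\begin{theorem}[Soft context-based switching is minimax]\label{thm:switch}
The following hold in both settings.

$(i)$ For all $H$ and all $n\ge\eta^{-2}$,
\[
-\epsilon\sqrt{2Hu}-B\eta\ \le\ \Risk_n(\mathcal P)-H\,d\Big(\frac{\log n}{H}\Big)\ \le\ \epsilon\sqrt{8H\ell u}+3B\eta ,
\]
and the upper bound is attained with the fixed threshold.

$(ii)$ For Lebesgue-almost every $R>0$, in the long-horizon limit at rate $R$,
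\[
\Risk_n(\mathcal P)=H\,d(R)+O(\log H),
\]
and this error is attained with the running threshold \eqref{eq:run}.

The lower bounds are witnessed by two fully observed Markov decision processes with the same known transitions and with deterministic rewards.
\end{theorem}

\begin{remark}
Multiplying all the metrics $\rho_x$ by a constant does not change $g_\tau$. The running threshold therefore needs neither $B$ nor the overall accuracy of the model. Under the conditions of part $(ii)$, no other choice of threshold, and no other estimator, improves its worst-case error by more than $O(\log H)$.
\end{remark}

Our last theorem treats contexts that respond to the actions, and also samples large enough to afford $\pi$ itself. For a distribution $\sigma$ on $\X\times\A$, put
\[
\mathsf T(\sigma)=\sum_x\sigma(x)T_x(\sigma(\cdot|x)),\qquad \mathsf K(\sigma)=\sum_x\sigma(x)K_x(\sigma(\cdot|x)).
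\]

\begin{theorem}[Long-horizon limits]\label{thm:limit}
Consider the long-horizon limit at any rate $R>0$.

$(i)$ If the contexts follow a fixed Markov kernel $p(x'|x,a)>0$, then
\[
\frac{\Risk_n(p)}H\ \longrightarrow\ d_p(R):=\min\Big\{\mathsf T(\sigma):\ \mathsf K(\sigma)\le R,\ \ \sum_{x,a}\sigma(x,a)p(x'|x,a)=\sigma(x')\text{ for all }x'\Big\}.
\]
This limit is attained by an estimator that does not know the kernel.

$(ii)$ In setting (b), let $\psi(\alpha)=\log\E_{x\sim\nu,\,a\sim\mu_x}[w(x,a)^\alpha]$. If $R>\E_\nu\DKL(x)$, then
\[
\frac1H\log\Risk_n(\mathcal P)\ \longrightarrow\ \min_{1\le\alpha\le2}\frac{\psi(\alpha)-(\alpha-1)R}{\alpha}.
\]
\end{theorem}

With independent contexts there are thus up to three regimes. For $R<\E_\nu\DKL(x)$ the minimax error is linear in $H$. Above that rate it is exponentially small. It has the exponent of the untruncated DR estimator, which corresponds to $\alpha=2$, only once $R\ge2\psi'(2)-\psi(2)$.

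\subsection{Comparing Hard and Soft Switching}

Call a policy \emph{hard} if at each history it equals either $\mu$ or $\pi$. This covers the rule of \citet{dasgupta} applied at each step, rules that drop the weights at selected contexts, and rules that stop reweighting at some time. Let $C_p^{\mathrm{hard}}(L)$ be the minimum \eqref{eq:cstar} over hard policies.

\begin{proposition}\label{prop:hard}
Let $B\ge3H\epsilon$ and $n\ge\eta^{-2}$. For every hard $g$ and every $\lambda$, the worst-case error of $\widehat V_{g,\lambda}$ at dynamics $p$ is at least
$\big(C_p^{\mathrm{hard}}(L_+(n))-B\eta\big)/(1+\sqrt\eta)$.
\end{proposition}

As a toy example, take one context and two actions at distance $\epsilon$, with $\mu=(\frac12,\frac12)$, $\pi=(\frac12+\delta,\frac12-\delta)$ and $B=3H\epsilon$. The divergence per step is
\[
k(\delta)=\sum_{j\ge1}\frac{(2\delta)^{2j}}{2j(2j-1)},
\]
and the worst-case bias of DM is $H\epsilon\delta$. To remove a fraction $s$ of this bias, a hard policy must reweight a fraction $s$ of the steps, and so needs the rate $s\,k(\delta)$. The soft switch needs only $k(s\delta)\le s^2k(\delta)$. On the exponential scale, it replaces a sample of size $n$ by one of size at most $n^s$. Table~\ref{tab:toy} gives the values for $\delta=0.3$.

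\begin{table}[h]
\centering
\begin{tabular}{llc}
\toprule
Goal & Estimator & Required $(\log n)/H$\\
\midrule
Half the error of DM & Soft switching (minimax) & 0.046\\
Half the error of DM & Best hard switching & 0.096\\
Error $o(H)$ & Soft or hard switching (minimax) & 0.193\\
Error $o(H)$ & Untruncated DR & 0.307\\
\bottomrule
\end{tabular}
\caption{Sample size exponents in the toy example with $\pi=(0.8,0.2)$.}
\label{tab:toy}
\end{table}

When the dynamics can be learned, an optimal policy in \eqref{eq:cstar} may also reweight steps at which $\pi=\mu$. Suppose that both policies are uniform on two actions at the first step. Suppose also that one action leads to a context where they agree forever, and the other to a context where they disagree forever. Spending $\log2$ to select the first action gives $C_p^*(\log2)\le\epsilon$. Any policy that leaves the first step alone and spends $o(H)$ has cost of order $H$. Theorem~\ref{thm:budget}$(ii)$ captures gains of this kind.

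\section{Conclusions}

We have shown that the minimax error of long-horizon OPE with an imperfect model is the value of a control problem with a budget of $\log n$ nats, in which each context is charged a KL divergence. This gives a soft form of context-based switching an optimality guarantee and an explicit threshold.

The results are worst-case statements under Assumption~\ref{as:model}, with a known logging policy. Further structure, such as additive Markov rewards on a small state space, can permit far smaller errors. The switching rules require only small convex programs, but we make no computational claim for the library in Theorem~\ref{thm:budget}$(ii)$. Finding good intermediate policies efficiently in large problems, and testing them on data, are natural next steps.

\appendix

\section{Proof of Theorem~\ref{thm:three}}

Fix $p$. We work on the finite set of trajectories of positive probability under $\mu$, which supports every policy because $\mu>0$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are taken under $\P_\mu$.

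For a function $f$ of $z$, let $Q_t^f(h_t,a)$ be its mean when $a$ is taken at $h_t$ and $\pi$ is followed afterwards. Let $\mathcal L$ be the closed, convex and symmetric set of $f$ such that $Q_t^f(h_t,\cdot)\in\Lip_{x_t}$ at every history. If $f=\E[y|z]$, then $Q_t^f(h_t,\cdot)$ and $Q_t^\pi(h_t,\cdot)-\widehat q(x_t,\cdot)$ differ by a constant, since the later correction terms in $y$ have mean zero under $\pi$. So Assumption~\ref{as:model} says exactly that $f\in\mathcal L$, and $V^\pi=\E_\pi f$. We specify the law of the return by giving the law of $y$.

\medskip\noindent\textbf{Main idea of the proof:} Steps (i) and (ii) bound the minimax error above by $\Omega_n$ and below by a multiple of a modulus $\omega_m$. Steps (iii) to (v) turn a dual solution for $\omega_m$ into a pair $(g,\lambda)$, which shows that $\Omega_m\le\omega_m$.

\medskip\noindent\textbf{(i) Upper bound.} Consider the policies that follow $g$ for $t$ steps and $\pi$ afterwards. Telescoping over $t$ gives
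\[
\E_\pi f-\E_gf=\sum_{t=1}^H\E_g\big\langle\pi_{x_t}-g(\cdot|h_t),\,Q_t^f(h_t,\cdot)\big\rangle .
\]
For $f\in\mathcal L$ this is at most $C_p(g)$ in absolute value. Adding the truncation bias and the standard deviation, we find that the error of $\widehat V_{g,\lambda}$ is at most
\begin{equation}\label{eq:upper}
C_p(g)+B\,\E_\mu(G_g-\lambda)_++\frac{2B}{\sqrt n}\|G_g\wedge\lambda\|_2 ,
\end{equation}
where the first two terms bound the absolute bias.

\medskip\noindent\textbf{(ii) Two-point bound.} Suppose that two admissible models have values $\pm\theta$ and give the data probability mass functions $P_\pm$. Minimizing pointwise over the estimate and then using Cauchy--Schwarz, every estimator satisfies
\begin{equation}\label{eq:two}
\tfrac12\E_+(\widehat V-\theta)^2+\tfrac12\E_-(\widehat V+\theta)^2\ \ge\ \theta^2\sum\frac{2P_+P_-}{P_++P_-}\ \ge\ \theta^2\Big(\sum\sqrt{P_+P_-}\Big)^2 .
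\end{equation}
Define
\[
\omega_m=\max\big\{\E_\pi f:\ f\in\mathcal L,\ \|f\|_\infty\le B,\ \|f\|_2\le2B/\sqrt m\big\}.
\]
For a maximizer $f$, let $y\in\{-2B,2B\}$ have conditional mean $\pm f(z)$. The affinity $\sum\sqrt{P_+P_-}$ of one episode is $\E_\mu\sqrt{1-f^2/(4B^2)}$. This is at least $1-\frac2{3m}$, because $\sqrt{1-s}\ge1-\frac23s$ for $0\le s\le\frac14$. Affinities multiply over episodes, so
\begin{equation}\label{eq:modulus}
\Risk_n(p)\ge\Big(1-\frac{2n}{3m}\Big)\omega_m .
\end{equation}

\medskip\noindent\textbf{(iii) The dual weights form a martingale.} If finitely many convex sets in a Euclidean space share a relative interior point, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained \citep[Corollary~16.4.1]{rock}. The three sets that define $\omega_m$ are symmetric, so $0$ is such a point. Since $\E_\pi f=\E_\mu[G_\pi f]$, there are functions $U_1,U_2$ of $z$ such that, with $M=U_1+U_2$,
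\begin{equation}\label{eq:dual}
\omega_m=s(M)+B\|U_1\|_1+\frac{2B}{\sqrt m}\|U_2\|_2,\qquad s(M)=\sup_{f\in\mathcal L}\big(\E_\pi f-\E_\mu[Mf]\big).
\end{equation}
In particular, $s(M)$ is finite. Put $M_0=\E_\mu M$ and $M_t=\E_\mu[M|h_t,a_t]$, so that $M_H=M$.

All constants belong to $\mathcal L$, hence $M_0=1$. Next let $\xi=\E_\mu[M|h_t]-M_{t-1}$. It is a function of $h_t$ with mean zero given $(h_{t-1},a_{t-1})$, under any policy. Thus $Q_j^\xi=0$ for $j<t$, and $Q_j^\xi(h_j,a)$ does not depend on $a$ for $j\ge t$. Every multiple of $\xi$ therefore lies in $\mathcal L$. Since $\E_\pi\xi=0$ and $\E_\mu[M\xi]=\E_\mu\xi^2$, the finiteness of $s(M)$ forces $\xi=0$. In other words, the vector
\[
v_{h_t}(a)=\mu(a|x_t)\,M_t(h_t,a)
\]
has sum $M_{t-1}$.

Now choose any $\phi_{h_t}\in\Lip_{x_t}$ at each history, and let
\begin{equation}\label{eq:additive}
f(z)=\sum_{t=1}^H\big(\phi_{h_t}(a_t)-\langle\pi_{x_t},\phi_{h_t}\rangle\big).
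\end{equation}
Then $Q_t^f(h_t,\cdot)$ is $\phi_{h_t}$ plus a constant, so $f\in\mathcal L$. Moreover $\E_\pi f=0$ and $\E_\mu[Mf]=\sum_t\E_\mu\langle v_{h_t}-M_{t-1}\pi_{x_t},\phi_{h_t}\rangle$. Optimizing each $\phi_{h_t}$ yields
\begin{equation}\label{eq:sM}
s(M)\ \ge\ \sum_{t=1}^H\E_\mu\big\|v_{h_t}-M_{t-1}\pi_{x_t}\big\|_{x_t}.
\end{equation}

\medskip\noindent\textbf{(iv) From signed weights to a policy.} At a history with $M_{t-1}\ne0$, the signed vector $\gamma=v_{h_t}/M_{t-1}$ has sum one. Write $\gamma=\gamma^+-\gamma^-$ and $x=x_t$. By Kantorovich duality there is a transport plan $\Pi(a,a')$ from $\gamma^+$ to $\pi_x+\gamma^-$ of cost $\|\gamma-\pi_x\|_x$. Keep only the part that feeds $\pi_x$:
\[
g(a|h_t)=\sum_{a'}\Pi(a,a')\,\frac{\pi_x(a')}{\pi_x(a')+\gamma^-(a')},\qquad\text{with }0/0=0 .
\]
This is a probability vector, with $g(\cdot|h_t)\le\gamma^+$ and $T_x(g(\cdot|h_t))\le\|\gamma-\pi_x\|_x$. At all other histories put $g=\mu$.

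Let $G_t$ be the product of the first $t$ factors of $G_g$. We claim that $G_t\le|M_t|$. This holds for $t=0$. If it holds at $t-1$ and $M_{t-1}=0$, then $G_t=0$. Otherwise
\[
G_t\le\frac{|M_{t-1}|\,|\gamma(a_t)|}{\mu(a_t|x_t)}=|M_t| .
\]
This proves the claim. Together with \eqref{eq:sM}, it gives
\[
C_p(g)=\sum_{t=1}^H\E_\mu\big[G_{t-1}T_{x_t}(g(\cdot|h_t))\big]\le s(M),\qquad G_g\le|U_1|+|U_2| .
\]

\medskip\noindent\textbf{(v) Truncation.} Write $G=G_g$ and $F=G\wedge|U_2|$. By continuity there is a finite $\lambda\ge0$ with $\E_\mu(G\wedge\lambda)=\E_\mu F$. Then $\E_\mu(G-\lambda)_+=\E_\mu(G-F)\le\|U_1\|_1$. Also, pointwise,
\[
F^2-(G\wedge\lambda)^2\ \ge\ 2\lambda\,(F-G\wedge\lambda).
\]
For $G\ge\lambda$ this says $(F-\lambda)^2\ge0$, and for $G<\lambda$ it follows from $0\le F\le G<\lambda$. Taking expectations gives $\|G\wedge\lambda\|_2\le\|F\|_2\le\|U_2\|_2$. Comparing with \eqref{eq:dual}, we obtain $\Omega_m(p)\le\omega_m$. The theorem follows from \eqref{eq:upper} and \eqref{eq:modulus}. \qed

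\section{Proof of Theorem~\ref{thm:budget}}

Write $v=\ell u$, so that $u\le v$. We first compare the logarithm of the weight with the spending.

\begin{lemma}\label{lem:mgf}
Let $g$ be a distribution on $\A$, let $a\sim g$, and let $X=\log(g(a)/\mu_x(a))$. For $|\theta|\le1/\ell$,
\[
\E e^{\theta X}\le1+(\theta+3\ell\theta^2)K_x(g).
\]
Consequently, every policy $g$ satisfies $\E_g\exp\{\theta\log G_g-(\theta+3\ell\theta^2)\Lambda_g\}\le1$.
\end{lemma}

\begin{proof}
Let $\chi(s)=e^s-1-s$, and note that $X\le\ell$. If $X\le0$, the power series gives $\chi(\theta X)\le\theta^2\chi(-X)$. If $0<X\le\ell$, then $|\theta X|\le1$ and
\[
\chi(\theta X)\le\theta^2X^2\le\theta^2(2+X)\chi(-X)\le3\ell\theta^2\chi(-X).
\]
The middle step uses $e^{-s}\ge(2-s)/(2+s)$ for $s\ge0$. Since $\E X=K_x(g)$ and $\E e^{-X}\le1$, we have $\E\chi(-X)\le K_x(g)$. This proves the first claim. The second follows from $1+s\le e^s$ by conditioning successively on $h_H,\dots,h_1$.
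\end{proof}

\begin{lemma}\label{lem:tail}
Let $n\ge\eta^{-2}$ be real and $L=L_-(n)$. Suppose either that $\Lambda_g\le L$ everywhere, or that we are in setting (b), $g$ depends only on the current context, and $\E_\nu K_x(g(\cdot|x))\le L/H$. Then $\E_\mu(G_g-n\eta^2)_+\le\eta$.
\end{lemma}

\begin{proof}
If $L=0$, then $G_g=1\le n\eta^2$ almost surely. Let $L>0$. In both cases Lemma~\ref{lem:mgf} gives $\E_gG_g^\theta\le\exp\{(\theta+3\ell\theta^2)L\}$ for $0<\theta\le1/\ell$. In the second case one averages its first claim over $\nu$ and uses independence.

Take $\theta=\min\{1/\ell,\sqrt{u/(3\ell L)}\}$. By Markov's inequality, with $\P_g$-probability at least $1-\eta$,
\[
\log G_g\le L+3\ell\theta L+u/\theta\le L+2\sqrt{3vL}+v\le\log n-2u .
\]
The last step uses $\log n=L+4\sqrt{vL}+4v$. Finally, $\E_\mu(G_g-\lambda)_+\le\P_g(G_g>\lambda)$ for every $\lambda$.
\end{proof}

\begin{lemma}\label{lem:stop}
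Let $n\ge\eta^{-2}$ and let $g$ be any policy. Let $g'$ follow $g$ as long as the spending of $g$, including the current step, is at most $L_+(n)$, and follow $\mu$ from then on. Then $\Lambda_{g'}\le L_+(n)$ everywhere, and for every $\lambda$,
\[
C_p(g')\le C_p(g)+H\epsilon\Big(\eta+\E_\mu(G_g-\lambda)_++\sqrt{\eta/n}\,\|G_g\wedge\lambda\|_2\Big).
\]
\end{lemma}

\begin{proof}
Write $L=L_+(n)$ and $G=G_g$. The bound on the spending holds by construction. The two policies agree until the stopping time and each step costs at most $\epsilon$, so
\[
C_p(g')\le C_p(g)+H\epsilon\,\P_g(\Lambda_g>L).
\]
Let $\kappa=\min\{1/2,\sqrt{v/\log n}\}$. Apply Lemma~\ref{lem:mgf} with $\theta=-\kappa/(3\ell)$ and Markov's inequality. With $\P_g$-probability at least $1-\eta$,
\[
\log G\ge(1-\kappa)\Lambda_g-3v/\kappa .
\]
Since $1/(1-\kappa)\le1+2\kappa\le2$, we have
\[
\frac{\log n+u+3v/\kappa}{1-\kappa}\le(1+2\kappa)\log n+2u+\frac{6v}\kappa\le\log n+8\sqrt{v\log n}+14v\le L .
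\]
Hence $\P_g(\Lambda_g>L)\le\eta+\P_g(G>n/\eta)$. Now $\P_\mu(G>n/\eta)\le\eta/n$, so Cauchy--Schwarz gives
\[
\P_g(G>n/\eta)=\E_\mu\big[G\,\mathbf 1\{G>n/\eta\}\big]\le\E_\mu(G-\lambda)_++\sqrt{\eta/n}\,\|G\wedge\lambda\|_2 .\qedhere
\]
\end{proof}

\noindent\textbf{Part (i).} For the upper bound, apply \eqref{eq:upper} to a policy that attains $C_p^*(L_-(n))$, with $\lambda=n\eta^2$. The second term is at most $B\eta$ by Lemma~\ref{lem:tail}. The third is at most $2B\eta$, because $\|G_g\wedge\lambda\|_2^2\le\lambda\,\E_\mu G_g=\lambda$.

For the lower bound, let $m=n/\eta$ and apply Lemma~\ref{lem:stop} to a pair $(g,\lambda)$ that attains $\Omega_m(p)$. As $H\epsilon\le B$, this gives $C_p^*(L_+(n))\le\Omega_m(p)+B\eta$. The pair $(\pi,0)$ shows that $\Omega_m(p)\le B$. Theorem~\ref{thm:three} therefore yields
\[
\Risk_n(p)\ge(1-\eta)\Omega_m(p)\ge\Omega_m(p)-B\eta\ge C_p^*(L_+(n))-2B\eta .
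\]

\noindent\textbf{Part (ii).} Let $L=L_-(n/J)$. For each $p'$ in the net, put into the library one policy that attains $C_{p'}^*(L)$. Under the true dynamics $p$, the mean of \eqref{eq:select} is
\[
\Gamma_g=C_p(g)+\E_\mu\big[(G_g-\lambda)_+(2B-c_g)\big].
\]
Since $0\le c_g\le B$, the bias bound in \eqref{eq:upper} and Lemma~\ref{lem:tail}, applied with $n/J$, give
\[
\big|\E\widehat V_{g,\lambda}-V^\pi\big|\le\Gamma_g\le C_p(g)+2B\eta
\]
for every $g$ in the library. If $p'$ is a net point for $p$, then $|C_p(g)-C_{p'}(g)|\le B\eta$ for all policies $g$. The constraint in \eqref{eq:cstar} does not involve the dynamics, so $|C_p^*(L)-C_{p'}^*(L)|\le B\eta$ as well. Hence $\min_g\Gamma_g\le C_p^*(L)+4B\eta$.

Let $\Delta$ be the largest absolute deviation from its mean among the at most $2N$ averages $\widehat\Gamma_g$ and $\widehat V_{g,\lambda}$. Their centered summands are bounded by $4B\lambda$ and have variance at most $4B^2\lambda$. Recall that $\lambda/n=\eta^2/J$. For $s\ge1$, Bernstein's inequality shows that each deviation exceeds $B\eta\sqrt{8s}+\frac83B\eta^2s$ with probability at most $2e^{-Js}$. This level is at most $6B\eta s$. A union bound gives
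\[
\P(\Delta>6B\eta s)\le4Ne^{-Js}\le e^{-(s-1)},
\]
and so $(\E\Delta^2)^{1/2}\le6\sqrt5\,B\eta\le14B\eta$. Finally,
\[
\big|\widehat V_{\widehat g,\lambda}-V^\pi\big|\le\Delta+\Gamma_{\widehat g}\le3\Delta+\min_g\Gamma_g .
\]
The error is therefore at most $C_p^*(L)+46B\eta$. \qed

\section{Proof of Theorem~\ref{thm:switch}}\label{app:switch}

Write $d_\nu$ for the function in \eqref{eq:avg}. In setting (a), $d$ is the maximum of $d_\nu$ over point masses $\nu$. In both settings $d$ is convex and nonincreasing on $[0,\infty)$, with values in $[0,\epsilon]$. The triangle, Pinsker and Jensen inequalities give $d(0)-d(\tau)\le\epsilon\sqrt{\tau/2}$. By convexity, for $0\le\tau<\tau'$,
\begin{equation}\label{eq:slope}
d(\tau)-d(\tau')\le\frac{\tau'-\tau}{\tau'}\big(d(0)-d(\tau')\big)\le\sqrt2\,\epsilon\,\big(\sqrt{\tau'}-\sqrt\tau\big).
\end{equation}

\noindent\textbf{Lower bound.} Let $\tau'=(\log n+u)/H$. We show that
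\begin{equation}\label{eq:lower}
\Risk_n(\mathcal P)\ge(1-\eta)\,H\,d(\tau').
\end{equation}
It suffices to treat setting (b), since setting (a) contains the dynamics that repeat any one context. We may assume that $d_\nu(\tau')>0$.

The policy $\mu$ is strictly feasible in \eqref{eq:avg}, so a Lagrange multiplier exists. It is positive because $d_\nu(\tau')>0$, and we write it as $1/\beta$. Then
\[
d_\nu(\tau')=\E_\nu\Phi(x)-\tau'/\beta,\qquad \Phi(x)=\min_g\{T_x(g)+K_x(g)/\beta\}.
\]
The minimax theorem and the Gibbs variational formula give
\[
\Phi(x)=\max_{\phi\in\Lip_x}\Big\{\langle\pi_x,\phi\rangle-\frac1\beta\log\langle\mu_x,e^{\beta\phi}\rangle\Big\}.
\]
Choose a maximizer $\phi_x$, shifted by a constant so that $\langle\mu_x,e^{\beta\phi_x}\rangle=1$. Then $\langle\pi_x,\phi_x\rangle=\Phi(x)$. Also $\min\phi_x\le0\le\max\phi_x$, so $|\phi_x|\le\epsilon$. Define
\[
S=\sum_{t=1}^H\phi_{x_t}(a_t),\qquad f=\big(S-H\tau'/\beta\big)_+ ,
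\]
and consider the two noiseless models $y=\pm f(z)$.

We have $0\le f\le H\epsilon\le B$. Changing $a_t$ from $a$ to $a'$ leaves the law of the future unchanged and moves $S$ by at most $\rho_{x_t}(a,a')$. Hence $\pm f\in\mathcal L$, and both models are admissible. Their values are $\pm\E_\pi f$, where
\[
\E_\pi f\ge\E_\pi S-H\tau'/\beta=H\,d_\nu(\tau').
\]
On the other hand, $\E_\mu e^{\beta S}=1$, so $\P_\mu(f\ne0)\le e^{-H\tau'}=\eta/n$. The affinity of the two laws of the data is thus at least $1-\eta$, and \eqref{eq:two} proves \eqref{eq:lower}.

With the state $(t,x_t,\sum_{j<t}\phi_{x_j}(a_j))$, both models are Markov decision processes with the same transitions. The reward at each step is the corresponding term of $r-y$, and $\pm f$ is added at the last step. The state is a known function of the observed history, so revealing it adds no information.

\medskip\noindent\textbf{Part (i).} The lower bound follows from \eqref{eq:lower}, \eqref{eq:slope} and $Hd\le B$. For the upper bound, take the fixed threshold $\tau=L_-(n)/H$. For every $p\in\mathcal P$ we have $C_p(g_\tau)\le Hd(\tau)$, and Lemma~\ref{lem:tail} applies. By \eqref{eq:upper} the error is at most $Hd(\tau)+3B\eta$. By \eqref{eq:slope},
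\[
Hd(\tau)\le Hd\Big(\frac{\log n}H\Big)+\epsilon\sqrt{8H\ell u}.
\]

\noindent\textbf{Part (ii).} Taking $\eta=1/H$ in \eqref{eq:lower} and using \eqref{eq:slope} gives $\Risk_n(\mathcal P)\ge Hd(R)-O(\log H)$ for every $R>0$.

For the upper bound, let $g$ be the policy defined by \eqref{eq:run}, with $H$ so large that $\tau_1>0$. We first bound its weight. If $\tau_t>0$, then $k_t\le\tau_t$, and so
\[
(H-t)\tau_{t+1}\le(H-t+1)\tau_t-X_t .
\]
Thus $\sum_{j<t}X_j\le H\tau_1$ whenever $\tau_1,\dots,\tau_t$ are positive. Once $\tau_t\le0$, we have $X_t=k_t=0$ and the threshold stays fixed. As $X_t\le\ell$, it follows that $\log G_g\le H\tau_1+\ell$, that is, $G_g\le n/H^2$. The last two terms of \eqref{eq:upper} therefore sum to at most $2B/H=O(1)$.

We now bound the cost. Under $\P_g$, the difference $X_t-k_t$ has mean zero given $(h_{t-1},a_{t-1})$. Since $k_t$ is a conditional mean of $X_t$, and $s\log^2s\le1$ on $(0,1]$,
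\[
\E_g(X_t-k_t)^2\le\E_gX_t^2\le\ell^2+1\le2\ell^2 .
\]
So $(\tau_t)$ is a martingale, with
\[
\E_g\tau_t=\tau_1=R+O\Big(\frac{\log H}H\Big),\qquad \operatorname{Var}_g(\tau_t)\le2\ell^2\sum_{j\ge H-t+1}j^{-2}\le\frac{4\ell^2}{H-t+1}.
\]
A convex function has a second-order Taylor expansion at almost every point. Let $R>0$ be such a point for $d$. Since $d$ is bounded on $\mathbb R$, there is a constant $A$ such that
\[
d(\tau)\le d(R)+d'(R)(\tau-R)+A(\tau-R)^2\qquad\text{for all }\tau\in\mathbb R .
\]
The threshold $\tau_t$ is determined before $x_t$ is drawn. Hence, uniformly over $p\in\mathcal P$,
\[
C_p(g)\le\sum_{t=1}^H\E_gd(\tau_t)\le Hd(R)+O(\log H)+A\sum_{t=1}^H\frac{4\ell^2}{H-t+1}=Hd(R)+O(\log H).
\]
This proves the theorem. \qed

\medskip\noindent\textbf{Verification of \eqref{eq:clip}.} As above, the constrained solution minimizes $T_x+K_x/\beta$ for some $\beta>0$, and the constraint holds with equality. The minimizer is unique by strict convexity.

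Let $g$ be given by \eqref{eq:clip}; a normalizing $b_x\in(0,1]$ exists by continuity. The vector $\phi=\beta^{-1}\log(g/\mu_x)$ takes values in an interval of length $\epsilon$. It equals the upper endpoint where $\pi_x>g$ and the lower endpoint where $\pi_x<g$. Thus $\phi\in\Lip_x$ and $T_x(g)=\langle\pi_x-g,\phi\rangle$. Every distribution $g'$ satisfies $T_x(g')\ge\langle\pi_x-g',\phi\rangle$ and $K_x(g')\ge\beta\langle g',\phi\rangle$, with equality in both for $g'=g$. Therefore $T_x(g')+K_x(g')/\beta\ge\langle\pi_x,\phi\rangle$, with equality at $g$.

\section{Proof of Theorem~\ref{thm:limit}}

\noindent\textbf{Part (i).} Take $\eta=1/H$. Approximating the initial law and each row of the kernel to within $\eta/H$ in total variation gives an $\eta$-net of all time-homogeneous Markov dynamics, with $J=O(\log H)$. Then $L_+(n)/H$ and $L_-(n/J)/H$ both tend to $R$. By Theorem~\ref{thm:budget}, it suffices to show that $C_p^*(L)/H\to d_p(R)$ whenever $L/H\to R$.

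The functions $\mathsf T$ and $\mathsf K$ are convex and continuous, and the stationarity constraint is linear. Hence $d_p$ is convex, and therefore continuous on $(0,\infty)$.

Let $g$ attain $C_p^*(L)$, and put $\sigma(x,a)=H^{-1}\sum_t\P_g(x_t=x,a_t=a)$. Jensen's inequality gives $C_p(g)\ge H\mathsf T(\sigma)$ and $L\ge H\mathsf K(\sigma)$. The stationarity equations hold for $\sigma$ up to an error of $1/H$ in each coordinate. Every limit point of $\sigma$ is therefore feasible for $d_p(R)$, and $\liminf C_p^*(L)/H\ge d_p(R)$.

Conversely, let $\sigma$ attain $d_p(R')$ for some $R'\in(0,R)$. Follow the rule $\sigma(\cdot|x)$ until the spending would exceed $L$, and $\mu$ afterwards. Without stopping, the contexts form a chain with positive transitions and stationary law $\sigma(x)$. By the ergodic theorem, its cost and spending per step converge to $\mathsf T(\sigma)$ and $\mathsf K(\sigma)\le R'$. The probability of stopping thus tends to zero, and $\limsup C_p^*(L)/H\le d_p(R')$. Now let $R'\uparrow R$.

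\medskip\noindent\textbf{Part (ii).} Write $G=G_\pi$. For $\alpha\in[1,2]$, put $\lambda=(ne^{H\psi(\alpha)})^{1/\alpha}$, so that $\E_\mu G^\alpha=\lambda^\alpha/n$. We have $(G-\lambda)_+\le\lambda^{1-\alpha}G^\alpha$ and $(G\wedge\lambda)^2\le\lambda^{2-\alpha}G^\alpha$. So \eqref{eq:upper} with $g=\pi$ is at most $3B\lambda/n$, which proves the upper bound.

For the lower bound, let $I(\alpha)=\alpha\psi'(\alpha)-\psi(\alpha)$. Then $I(1)=\E_\nu\DKL(x)<R$. Let $\alpha$ be the largest point of $[1,2]$ with $I(\alpha)\le R$, so that either $I(\alpha)=R$ or $\alpha=2$. Consider the event
\[
E=\big\{|\log G-H\psi'(\alpha)|\le H^{3/4}\big\}.
\]
Its probability tends to one when the pairs $(x_t,a_t)$ are drawn independently from the tilted law $\nu(x)\mu_x(a)w(x,a)^\alpha e^{-\psi(\alpha)}$. A change of measure gives
\[
\P_\mu(E)=e^{-HI(\alpha)+o(H)},\qquad \P_\pi(E)=e^{H(\psi'(\alpha)-I(\alpha))+o(H)} .
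\]
Let $\epsilon_0>0$ be the smallest distance between distinct actions over all contexts, and put
\[
f=\min\Big\{\epsilon_0,\ \frac{2B}{\sqrt{n\P_\mu(E)}}\Big\}\mathbf 1_E .
\]
Since $0\le f\le\epsilon_0$, this function lies in $\mathcal L$, and it is feasible for $\omega_n$. By \eqref{eq:modulus},
\[
\liminf\frac1H\log\Risk_n(\mathcal P)\ge\psi'(\alpha)-\frac{I(\alpha)+R}2 .
\]
Both when $I(\alpha)=R$ and when $\alpha=2$, the right side equals $(\psi(\alpha)-(\alpha-1)R)/\alpha$. \qed

\section{Proof of Proposition~\ref{prop:hard}}

Let $\mathcal E$ be the worst-case error of $\widehat V_{g,\lambda}$ at $p$. Choose $\phi_{h_t}\in\Lip_{x_t}$ with
\[
\langle\pi_{x_t}-g(\cdot|h_t),\phi_{h_t}\rangle=T_{x_t}(g(\cdot|h_t)).
\]
Let $f$ be the function \eqref{eq:additive} plus the constant $2H\epsilon$. Then $f\in\mathcal L$, $H\epsilon\le f\le3H\epsilon\le B$, and $\E_\pi f-\E_gf=C_p(g)$. The bias under the model $y=f(z)$ shows that
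\[
\mathcal E\ge C_p(g)+\E_\mu[(G_g-\lambda)_+f]\ge C_p(g)+H\epsilon\,\E_\mu(G_g-\lambda)_+ .
\]
Taking instead $y=\pm2B$ with an independent fair sign shows that $\mathcal E\ge2B\|G_g\wedge\lambda\|_2/\sqrt n$. The stopped policy $g'$ of Lemma~\ref{lem:stop} is again hard, and that lemma gives
\[
C_p^{\mathrm{hard}}(L_+(n))\le C_p(g')\le(1+\sqrt\eta)\,\mathcal E+B\eta .
\]
Rearranging proves the proposition. \qed

\end{document}
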